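# FINE after Memorization: Blind, Exact, or Inverted

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can fit wrong labels, after which their predictions no longer reveal which labels are wrong. The FINE detector of Kim et al. looks at hidden features instead, and keeps the samples best aligned with the first eigenvector of each class's Gram matrix. Its analysis treats the angle $\theta$ between clean and mislabeled features and the noisy-to-clean ratio $\tau$ as independent parameters, although the features are learned from the same noisy labels. In this paper, we ask what FINE sees once those labels have been memorized. We determine the features of every minimum-norm two-layer ReLU network on a high-dimensional Gaussian mixture, in three regimes. With centered classes and equal flip rates, there is an explicit sharp signal threshold. Below it, the features depend only on the observed label. Above it, FINE recovers the clean set exactly, and strong signal gives the law $\cos\theta=\tau$. With unequal flip rates and strong signal, FINE can be *inverted*: in one class it keeps every mislabeled sample and discards every clean one. We find the boundary of this regime and show that normalizing the features removes it.

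## 1 Introduction

Large training sets usually contain wrong labels, and overparameterized networks are able to memorize them [2]. A common defense is to detect the mislabeled samples and train on the rest. Many detectors rank samples by their loss [3], which relies on the network not yet having fitted the noise [4].

Kim et al. [1] proposed FINE to avoid relying on a corrupted classifier. FINE uses only the penultimate features. Its guarantee assumes that the clean and mislabeled features of an observed class concentrate around unit vectors $v$ and $w$. The error of its eigenvector is then bounded in terms of $\theta=\angle(v,w)$ and the ratio $\tau$ of mislabeled to clean samples.

However, the labels that corrupt the classifier also train the features. So $v$ and $w$ are outcomes of training, and nothing guarantees that they are distinct or equally long. This leads to our question: **after a network has memorized its noisy labels, what are $v$ and $w$, and which of them does FINE select?**

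We answer it for two-layer ReLU networks with both layers trained. Our contributions are as follows.

- We find a sharp signal threshold for equal flip rates. On one side no detector can use the features. On the other, FINE makes no mistakes, although the network's output on every sample equals its observed label.
- We compute $v$ and $w$ in closed form. At strong signal they have equal length and $\cos\theta=\tau$.
- We show that an arbitrarily small difference between the flip rates inverts FINE once the signal is strong enough. We determine the rates for which this happens and give a remedy.
- We prove these statements for all global minimizers, at every width of at least four, in dimension $d\gg n\log n$.

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the theorems, Section 4 evaluates them on examples, and Section 5 concludes. All proofs are in Appendix A.

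## 2 Related Works

**Feature-Based Noise Detection.** Zou and Xia [5] recently computed FINE's exact score gap for unit vectors $v,w$. It is positive whenever $\tau<1$ and $\theta>0$, so FINE is never inverted in their model. Like [1], they take the feature distribution as an assumption, whereas we derive it. Li et al. [6] report empirically that both loss-based and feature-based scores deteriorate as wrong labels are fitted.

**Neural Collapse.** Late in training, features tend to collapse to one point per label [7]. Nguyen et al. [8] model this under label noise with the features as optimization variables. For two-layer ReLU networks, Hong and Ling [9] prove collapse for all linearly independent inputs with balanced labels when the *activations* are penalized, and they leave weight decay open. Our inputs are linearly independent, and we show that penalizing the *weights* gives a different answer.

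**Structure of Max-Margin Networks.** Two-neuron solutions are known for orthogonally separable data [10]. For leaky ReLU networks on nearly orthogonal data, the hidden weight matrix has rank at most two [11]. Label noise violates the first condition, and strong signal violates the second. The solutions that matter for FINE have three or four distinct neurons and, to our knowledge, have not been described. Our proofs use the standard convex duality for two-layer networks [12, 13]. The fact that all margins are equal is a ReLU analogue of support vector proliferation for linear classifiers, which sets in at $d\asymp n\log n$ [14].

## 3 Method

We study the network $f(x)=\sum_{j=1}^W a_j\langle\omega_j,x\rangle_+$ of any width $W\ge4$. Its features are $z(x)=(\langle\omega_j,x\rangle_+)_{j\le W}$. Given inputs $x_i$ and observed labels $\tilde y_i\in\{\pm1\}$, a *memorizing network* is a global solution of

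$$\min\ \tfrac12\sum_j\big(a_j^2+\|\omega_j\|^2\big)\quad\text{subject to}\quad \tilde y_if(x_i)\ge1\ \text{ for all } i.\tag{1}$$

These are the limits of global minimizers under vanishing weight decay (Remark 1 in the appendix). We write $z_i=z(x_i)$.

**Definition 1 (FINE score [1]).** Let $u_\ell$ be the first unit eigenvector of $\sum_{i:\tilde y_i=\ell}z_iz_i^\top$. The score of sample $i$ is $\langle u_{\tilde y_i},z_i\rangle^2$.

**Definition 2 (Blind, exact, inverted).** FINE is *blind* if, with probability tending to one, $z_i$ depends only on $\tilde y_i$ in every memorizing network. Suppose instead that the scores in observed class $\ell$ converge to one constant on clean samples and to another on mislabeled samples. Convergence is in probability, uniformly over samples and memorizing networks. Then FINE is *exact* on $\ell$ if the clean constant is larger, and *inverted* on $\ell$ if it is smaller.

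FINE keeps the upper of two score clusters. Splitting at their midpoint, as in the analysis of [1], gives F-score $1$ in the exact case and $0$ in the inverted case.

### 3.1 Alignment Analysis after Memorization

**Notations.** There are $n$ samples from each true class $y\in\{\pm\}$, and $n\to\infty$. Within an observed class, $v$ and $w$ denote the limiting clean and mislabeled features, up to isometry.

**Assumption 1.** The inputs are $x_i=\mu_{y_i}+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2I_d)$, and $d/(n\log n)\to\infty$. The two means have equal length and a fixed angle. The inverse signal strength
$$\kappa=\frac{\sigma^2d}{n\|\mu_\pm\|^2}\in(0,\infty)$$
is fixed.

**Assumption 2.** In true class $y$, a fraction $\eta_y+o(1)$ of the labels is flipped, independently of the $\xi_i$, where $0<\eta_y<\frac12$.

Rescaling the inputs multiplies all features by a common factor. We therefore take $\sigma^2=n/d$, so that $\mu_\pm$ are fixed vectors in $\mathbb R^2\subset\mathbb R^d$ of squared length $1/\kappa$.

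**Theorem 1 (Equal rates: blind or exact).** *Let $\mu_-=-\mu_+$ and $\eta_+=\eta_-=\eta$. Put*
$$\kappa_*=\tfrac12\Big(\sqrt{8\eta-7\eta^2}-3\eta\Big).$$

*(a) If $\kappa>\kappa_*$, FINE is blind.*

*(b) If $\kappa<\kappa_*$, FINE is exact on both classes. Let $\tau=\frac{\eta}{1-\eta}$, $r=1+\frac\kappa\eta$, $e=\frac{r-1}{r+1}$ and $q=\tau r+e$. Then $q<1$ and, up to a common factor,*
$$\|w\|^2=1,\qquad \langle v,w\rangle=q,\qquad \|v\|^2=1-e(1-q).$$
*In particular, $\|v\|/\|w\|\to1$ and $\cos\theta\to\tau$ as $\kappa\to0$.*

Away from the threshold, FINE thus succeeds whenever any detector based on features and observed labels could. At strong signal, training itself produces the equal-length geometry assumed in [1]. It also ties $\theta$ to $\tau$, so the leading term $3\tau\cos\theta$ in the perturbation bound of [1] becomes $3\tau^2$.

This favorable picture depends on the symmetry of the noise. For $\eta_-\le\eta_+$, write
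$$c=1-\eta_+,\qquad m=\eta_-,\qquad c'=1-\eta_-,\qquad m'=\eta_+ .$$
Here $c,m$ are the clean and mislabeled masses of observed class $+$, and $c',m'$ are those of observed class $-$. Define
$$q_0=\frac{m'}{c}+\frac{m'-m}{m'+m},\qquad A_0=\frac{c(m'+2m)}{1+m},\qquad B_0=\frac{m(1+c)}{1+m},$$
$$\Omega=m^2\Big(A_0+B_0-\frac{B_0^2}{c'm}\Big)-c^2\Big(A_0+B_0-\frac{A_0^2}{cm'}\Big).$$

**Theorem 2 (Unequal rates: inversion).** *Let $\mu_-=-\mu_+$, $\eta_-<\eta_+$ and $q_0\notin\{\frac12,1\}$. For every sufficiently small fixed $\kappa$, FINE is exact on class $-$, and the following holds on class $+$.*

*(a) If $q_0<1$, that is, if*
$$\frac{\eta_+^2}{2-3\eta_+}<\eta_-<\eta_+,$$
*then FINE is inverted, and $\|w\|/\|v\|\asymp\kappa^{-1/4}$.*

*(b) If $q_0>1$, then FINE is inverted when $\Omega>0$ and exact when $\Omega<0$.*

For small rates, part (a) covers essentially all $\eta_-$ between $\eta_+^2/2$ and $\eta_+$. The inverted class is the one with *fewer* wrong labels.

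The cause is a neuron that fires on all of true class $-$, including the samples mislabeled $+$. It uses the signal direction, so it costs little norm. Weight decay balances the two layers, which gives this cheap neuron a small output weight and a large activation. That activation then dominates the Gram matrix.

**Corollary 1 (Normalization).** *Replace $z_i$ by $z_i/\|z_i\|$ in both the Gram matrices and the scores. Then FINE is exact on both classes in the settings of Theorems 1(b) and 2.*

Finally, the features can retain information only when the class means form an obtuse angle.

**Theorem 3 (Non-obtuse means).** *If $\langle\mu_+,\mu_-\rangle\ge0$, FINE is blind for all $\kappa,\eta_+,\eta_-$.*

Adding a common offset to the inputs can therefore turn an exact detector into a blind one. In all three theorems, $f(x_i)=\tilde y_i$ for every $i$ with probability tending to one. So the outputs never distinguish clean from mislabeled samples.

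## 4 Numerical Illustration

Table 1 evaluates the formulas of Appendix A. The entries are limits, not results of training runs.

**Table 1.** Limiting features in observed class $+$, with $\mu_-=-\mu_+$.

| $\eta_+$ | $\eta_-$ | $\kappa$ | $\cos\theta$ | $\lVert w\rVert/\lVert v\rVert$ | mislabeled score / clean score | FINE |
|---|---|---|---|---|---|---|
| 0.20 | 0.20 | 0.5 | 1 | 1 | 1 | blind |
| 0.20 | 0.20 | 0.05 | 0.44 | 1.03 | 0.32 | exact |
| 0.10 | 0.10 | 0.001 | 0.12 | 1.00 | 0.02 | exact |
| 0.10 | 0.05 | 0.001 | 0.51 | 2.41 | 2.43 | inverted |

In the last two rows, correcting half of the wrong labels in class $+$ takes FINE's F-score on that class from $1$ to $0$. Test accuracy gives no warning. By Theorem 4(iv), the last network outputs about $0.69$ and $-0.98$ on fresh points from the two classes, so its test error tends to zero.

## 5 Conclusion

We derived the geometry that FINE assumes from the training objective. Hidden features can identify every wrong label after the outputs have lost that information. Whether FINE reads them correctly depends on the signal strength, the centering of the inputs and the symmetry of the noise. In every case we solved, normalized FINE is exact unless the features carry no information.

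Our results concern global minimizers of bias-free two-layer networks with two classes. We do not prove that gradient descent finds them. We also leave open the boundary cases excluded above, and the full phase diagram for unequal rates at moderate $\kappa$ or for general obtuse angles.

## References

[1] T. Kim, J. Ko, S. Cho, J. Choi, S.-Y. Yun. FINE samples for learning with noisy labels. NeurIPS 2021.

[2] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR 2017.

[3] B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. NeurIPS 2018.

[4] S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS 2020.

[5] J. Zou, X. Xia. Learning what to trust in multimodal learning under noisy supervision. arXiv:2610.11057.

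[6] Y. Li, Z. Fan, X. Li, N. H. Tran, K.-T. Yong. Find, count and fix wrong labels from a trained model, without clean labels or shared data. arXiv:2611.22449.

[7] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 2020.

[8] D. A. Nguyen et al. Memorization-dilation: Modeling neural collapse under label noise. arXiv:2206.05530.

[9] W. Hong, S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832.

[10] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR 2021.

[11] S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR 2023.

[12] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 2017.

[13] M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML 2020.

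[14] N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. NeurIPS 2021.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS 2019.

## A Theoretical Guarantees for FINE after Memorization

We define a finite-dimensional certificate, show that it determines all solutions of (1), and then construct a certificate for each theorem.

### A.1 Preliminaries

**Lemma 1.** *Let $c,m>0$ and $\langle v,w\rangle\ge0$. Suppose that*
$$\Delta=c\big(\|v\|^2-\langle v,w\rangle\big)-m\big(\|w\|^2-\langle v,w\rangle\big)\ne0.$$
*Then the top eigenvalue of $cvv^\top+mww^\top$ is simple. For its eigenvector $u$, the difference $\langle u,v\rangle^2-\langle u,w\rangle^2$ has the sign of $\Delta$.*

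*Proof.* The case $\langle v,w\rangle=0$ is immediate. Otherwise the matrix
$$P=\begin{pmatrix}c\|v\|^2&m\langle v,w\rangle\\ c\langle v,w\rangle&m\|w\|^2\end{pmatrix}$$
is positive and has the same nonzero eigenvalues. Its Perron root $\Lambda$ is simple, and its Perron vector is $\pm(\langle u,v\rangle,\langle u,w\rangle)$. Let $\phi>0$ be the ratio of the second entry to the first. Then $\Lambda=P_{11}+P_{12}\phi=P_{21}/\phi+P_{22}$. Hence
$$\Delta=P_{11}+P_{12}-P_{21}-P_{22}=(1-\phi)(P_{12}+P_{21}/\phi).\qquad\square$$

**Groups.** The samples form four groups $g=(y_g,\ell_g)$ by true and observed label. Let $g(i)$ be the group of sample $i$, and let $\pi_g$ be the limit of the group's size divided by $n$. For a sign $s$, call $g$ *friendly* if $\ell_g=s$ and *hostile* otherwise.

**The dual function.** Fix $\lambda\in(0,\infty)^4$. For $b\in\mathbb R^2$, put $t_g=\langle b,\mu_{y_g}\rangle$ and
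$$\Gamma_s(b)=\max_{\gamma\in\mathbb R^4}\sum_g\pi_g\big[2s\ell_g\lambda_g(\gamma_g+t_g)_+-\gamma_g^2\big]-\|b\|^2.\tag{2}$$
Maximizing each coordinate gives
$$\Gamma_s(b)=\sum_{\text{friendly}}\pi_g(\lambda_g^2+2\lambda_gt_g)_+-\sum_{\text{hostile}}\pi_gH_{\lambda_g}(t_g)-\|b\|^2 .$$
Here $H_\lambda(t)$ equals $0$ for $t\le0$, $t^2$ for $0\le t\le\lambda$, and $2\lambda t-\lambda^2$ for $t\ge\lambda$. It is convex and $C^1$, and
$$H_\lambda(t)\ge2\zeta t-\zeta^2\qquad(0\le\zeta\le\lambda).\tag{3}$$

Replacing each positive part by its argument or by zero writes $\Gamma_s$ as the maximum of four strictly concave $C^1$ *pieces*. We call them $\Gamma_s^{\rm both},\Gamma_s^{\rm clean},\Gamma_s^{\rm noisy}$ and $\Gamma_s^{\emptyset}$, according to the friendly groups retained. Note that $\Gamma_s^\emptyset\le0$.

At a maximizer $b$ of $\Gamma_s$, no friendly group has $t_g=-\lambda_g/2$. Otherwise two pieces with different gradients would both be maximized at $b$. So the optimal $\gamma$ in (2) is
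$$\gamma_g=\lambda_g\mathbf 1\{t_g>-\lambda_g/2\}\ \ \text{(friendly)},\qquad \gamma_g=-\min\{\lambda_g,(t_g)_+\}\ \ \text{(hostile)}.$$
Define $p_g=\gamma_g+t_g$ and the *activation vector* $h=p_+$. Then
$$|p_g|>\lambda_g/2\ \text{ for friendly }g,\qquad b=\sum_g\pi_g\gamma_g\mu_{y_g},\qquad \Gamma_s(b)=\sum_g\pi_g\gamma_g^2+\|b\|^2=\sum_g\pi_g\gamma_gp_g.\tag{4}$$
The second statement is stationarity in $b$. The third follows from it and from stationarity under scaling of $(\gamma,b)$.

**Definition 3 (Certificate).** The vector $\lambda$ is a *certificate* if the following hold.

- **(C1)** $\max\Gamma_+=\max\Gamma_-=J>0$. List the maximizing pairs as $(s_k,b_k)$ for $k\le R$, with associated vectors $\gamma_k,p_k,h_k$.
- **(C2)** At each maximizer, $t_g\notin\{0,\lambda_g\}$ for hostile $g$.
- **(C3)** The $h_k$ are linearly independent, and there are $\rho_k>0$ with $\sum_k\rho_ks_kh_{k,g}=\ell_g$ for all $g$.

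In particular, $R\le4$.

### A.2 From Certificates to Networks

**Theorem 4.** *Suppose a certificate exists. With probability tending to one, every solution of (1) satisfies the following.*

*(i) $f(x_i)=\tilde y_i$ for all $i$.*

*(ii) The nonzero neurons fall into $R$ types by sign and direction. Type $k$ is active on sample $i$ exactly when $h_{k,g(i)}>0$.*

*(iii) Up to isometry, $z_i=J^{-1/4}(\sqrt{\rho_k}\,h_{k,g(i)})_{k\le R}+o(1)$, uniformly in $i$.*

*(iv) On a fresh point of class $y$, the output is $\sum_k\rho_ks_k\langle b_k,\mu_y\rangle_++o_P(1)$.*

*Proof.* Rescale $\lambda$ so that $J=1$, and condition on the labels. Write $\langle\cdot,\cdot\rangle_n=\frac1n\langle\cdot,\cdot\rangle$ on $\mathbb R^{2n}$, and identify vectors in $\mathbb R^4$ with vectors that are constant on groups. Let $X$ and $M$ have rows $x_i$ and $\mu_{y_i}$, and put
$$K=XX^\top/n,\qquad K_0=I+MM^\top/n,\qquad \epsilon_n=\sqrt{n/d}.$$
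The singular values of an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$ lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$, with probability at least $1-2e^{-c_0t^2}$ [15]. Apply this to the noise matrix and to its two signal coordinates. It gives $\|K-K_0\|\le C\epsilon_n$ with probability tending to one, and we work on this event.

*Step 1: a candidate solution.* Let $I_k$ and $Z_k$ be the sets of samples with $p_{k,g(i)}>0$ and $p_{k,g(i)}=0$, respectively. By (C2) and (4), $Z_k$ consists of the hostile groups with $0<t_g<\lambda_g$.

For $\nu\in\mathbb R^{2n}$, define $\gamma_k[\nu]$ as follows. It equals $s_k\tilde y_i\nu_i$ on $I_k$, vanishes outside $I_k\cup Z_k$, and satisfies $(K\gamma_k[\nu])_i=0$ on $Z_k$. Set
$$(Q_k\nu)_i=s_k\tilde y_i\,(K\gamma_k[\nu])_i\,\mathbf 1\{i\in I_k\}.$$
The matrix $Q_k$ is a Schur complement of a principal submatrix of $K$, conjugated by signs and padded with zeros. So it is symmetric, it is at least $\frac12I$ on $I_k$, and
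$$\langle\nu,Q_k\nu\rangle_n=\langle\gamma_k[\nu],K\gamma_k[\nu]\rangle_n .$$

By (C3), the sets $I_k$ cover all samples. Hence $Q(\varrho)=\sum_k\varrho_kQ_k$ has a uniformly bounded inverse for $\varrho$ in a small ball around $\rho$. On this ball define
$$F(\varrho)=\langle\mathbf 1,Q(\varrho)^{-1}\mathbf 1\rangle_n+\sum_k\varrho_k .$$
With $\nu=Q(\varrho)^{-1}\mathbf 1$, its derivatives are
$$\partial_kF=1-\langle\nu,Q_k\nu\rangle_n,\qquad \partial_k\partial_lF=2\langle Q_k\nu,Q(\varrho)^{-1}Q_l\nu\rangle_n .$$

Replacing $K$ by $K_0$ changes all these operators by $O(\epsilon_n)$. The matrix $K_0$ preserves group-constant vectors, and its action on them converges to the $4\times4$ matrix $\delta_{gg'}+\pi_{g'}\langle\mu_{y_g},\mu_{y_{g'}}\rangle$. So $F$ and its first two derivatives converge uniformly on the ball.

In the limit, (4) gives $\gamma_k[\lambda]=\gamma_k$ and $(Q_k\lambda)_g=s_k\ell_gh_{k,g}$. Thus $Q(\rho)\lambda=\mathbf 1$ by (C3), and the limiting gradient vanishes at $\rho$ by (4). The limiting Hessian there is positive definite because the $h_k$ are independent. After shrinking the ball, $F$ therefore has a unique critical point $\hat\rho$ in it, and $\hat\rho\to\rho$. Put
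$$\hat\lambda=Q(\hat\rho)^{-1}\mathbf 1,\qquad \hat\gamma_k=\gamma_k[\hat\lambda],\qquad \hat\omega_k=X^\top\hat\gamma_k/n,\qquad \hat p_k=X\hat\omega_k=K\hat\gamma_k .$$
Criticality gives $\|\hat\omega_k\|=1$ and $\sum_k\hat\rho_k=\langle\hat\lambda,\mathbf 1\rangle_n$.

*Step 2: entrywise control.* Each of $\hat\lambda,\hat\gamma_k,\hat p_k$ is within $O(\epsilon_n)$ of a group-constant vector in $\|\cdot\|_n$. Their group means converge to $\lambda,\gamma_k,p_k$.

Let $O$ act orthogonally within each group and fix the group indicators. The map $X\mapsto OX$ preserves the law of $X$, our event and $F$, and it multiplies each of these vectors by $O$. So within a group, the centered part of each vector has a uniformly random direction. Its Euclidean length is $O(\sqrt n\,\epsilon_n)$. By concentration on the sphere and a union bound, all its entries are $O(\epsilon_n\sqrt{\log n})=o(1)$ with probability tending to one.

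The convergence is therefore entrywise, which has three consequences:

- $\hat\lambda>0$, and $\hat p_k$ is positive on $I_k$, zero on $Z_k$ and negative elsewhere.
- On hostile samples, $\hat\gamma_{k,i}\in[-\hat\lambda_i,0]$.
- On friendly samples, $\hat\lambda_i\le2(1-c_1)|\hat p_{k,i}|$ for a constant $c_1>0$, by (4).

In particular, $\hat f(x)=\sum_ks_k\hat\rho_k\langle\hat\omega_k,x\rangle_+$ satisfies $\tilde y_i\hat f(x_i)=(Q(\hat\rho)\hat\lambda)_i=1$.

*Step 3: no other neuron is as good.* Define
$$\Phi_s(\omega)=\frac1n\sum_i s\tilde y_i\hat\lambda_i\langle\omega,x_i\rangle_+ .$$
Then $\Phi_{s_k}(\hat\omega_k)=1$. We claim that $\|\omega\|=1$ and $\Phi_s(\omega)\ge1$ force $(s,\omega)=(s_k,\hat\omega_k)$ for some $k$. All error terms below are uniform in $\omega$.

Let $p=X\omega$, so that $\|p\|_n=O(1)$ and $\langle p,K^{-1}p\rangle_n\le1$. The ridge regression identity gives
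$$\min_b\ \|p-Mb\|_n^2+\|b\|^2=\langle p,K_0^{-1}p\rangle_n\le1+o(1).$$
For the minimizing $b$,
$$1\le2\Phi_s(\omega)-1\le\frac1n\sum_i\Big[2s\tilde y_i\lambda_{g(i)}(p_i)_+-(p_i-t_{g(i)})^2\Big]-\|b\|^2+o(1)\le\Gamma_s(b)+o(1).\tag{5}$$
Since $b$ is bounded and $\Gamma_s\le1$, we get $b=b_k+o(1)$ for some $k$ with $s_k=s$.

Let $D$ be the set of friendly samples with $p_i\hat p_{k,i}\le0$. For $i\in D$, the bracket in (5) falls short of its maximum by at least $|\lambda_g^2+2\lambda_gt_g|$, where $g=g(i)$. This gap is bounded away from zero near $b_k$. Hence $|D|=o(n)$, and so $\|K_{DD}\|\le1+o(1)$.

For every sample,
$$s\tilde y_i\hat\lambda_i(p_i)_+\le\hat\gamma_{k,i}p_i+\hat\lambda_i|p_i|\,\mathbf 1\{i\in D\}.$$
This is an equality for friendly samples. For hostile samples it follows from $\hat\gamma_{k,i}\in[-\hat\lambda_i,0]$. On $D$ we also have $(p_i-\hat p_{k,i})^2\ge4|p_i||\hat p_{k,i}|$. Summing over samples,
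$$\Phi_s(\omega)\le\langle\hat\omega_k,\omega\rangle+\frac{1-c_1}{2n}\sum_{i\in D}\langle\omega-\hat\omega_k,x_i\rangle^2\le1-\tfrac12\big(1-(1-c_1)\|K_{DD}\|\big)\|\omega-\hat\omega_k\|^2 .$$
For large $n$ this forces $\omega=\hat\omega_k$, which proves the claim.

*Step 4: all minimizers.* By Step 3, every feasible network satisfies
$$\langle\hat\lambda,\mathbf 1\rangle_n\le\frac1n\sum_i\hat\lambda_i\tilde y_if(x_i)=\sum_j|a_j|\Phi_{\operatorname{sign}a_j}(\omega_j)\le\sum_j|a_j|\|\omega_j\|\le\tfrac12\sum_j(a_j^2+\|\omega_j\|^2).\tag{6}$$
The network $\hat f$, realized with $R$ balanced neurons, attains equality throughout. So every minimizer does too.

The first equality gives (i). The others show that each nonzero neuron has sign $s_k$ and $\omega_j=|a_j|\hat\omega_k$ for some $k$. The vectors $(\hat p_k)_+$ are linearly independent for large $n$, so (i) forces the sum of $a_j^2$ over type $k$ to equal $\hat\rho_k$. This gives (ii). It also shows that the features are isometric to $(\sqrt{\hat\rho_k}(\hat p_{k,i})_+)_k$, which gives (iii).

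Finally, $\langle\hat\omega_k,\mu_y\rangle=\langle\hat\gamma_k,X\mu_y\rangle_n\to\langle b_k,\mu_y\rangle$ by (4). Fresh noise adds a Gaussian of variance $n/d\to0$, which gives (iv). $\square$

**Remark 1 (Weight decay).** The last three relations in (6) hold for every network. So if $\frac1n\sum_i(1-\tilde y_if(x_i))_+$ is penalized by the cost in (1), with a positive coefficient below $1/\|\hat\lambda\|_\infty$, its minimizers are exactly those of (1).

For the logistic loss, the normalized margin of the global minimizers tends to the maximum margin as weight decay vanishes [16]. By compactness, the rescaled minimizers approach the solution set of (1). The strict orderings of scores in Theorems 1(b) and 2 therefore persist for small enough weight decay. We do not claim exact blindness for the logistic loss at positive weight decay.

### A.3 Proof of Theorem 1

**Setup for opposite means.** This paragraph allows $\eta_-\le\eta_+$ and is reused in A.4. Order the groups as (clean $+$, mislabeled as $+$, mislabeled as $-$, clean $-$). Their masses are $(c,m,m',c')$. Write $\lambda=(\alpha,\beta,\beta',\alpha')$ and
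$$A=c\alpha,\quad B=m\beta,\quad B'=m'\beta',\quad A'=c'\alpha',$$
$$\tau=\frac mc,\quad r=\frac{m'+\kappa}m,\quad e=\frac{r-1}{r+1},\quad q=\tau r+e .$$
A maximizing $b$ is parallel to $\mu_+$. With $t=\langle b,\mu_+\rangle$,
$$\Gamma_+=c(\alpha^2+2\alpha t)_++m(\beta^2-2\beta t)_+-m'H_{\beta'}(t)-c'H_{\alpha'}(-t)-\kappa t^2 .$$
The formula for $\Gamma_-$ exchanges primed and unprimed letters and uses $t=\langle b,\mu_-\rangle$. We will always have $A>B$ and $A'>B$. The pieces of $\Gamma_+$ behave as follows.

- **Both.** If $t_1=(A-B)/(rm)<\beta'$, the maximizer is $t_1$. The value is $J_1=A^2/c+B^2/m+(A-B)^2/(rm)$, and $h=(\alpha+t_1,\beta-t_1,0,0)$.
- **Clean.** If $A/(rm)<\beta'$, the maximizer is $A/(rm)$. The value is $J_0=A^2/c+A^2/(rm)$, and $h=(\alpha+A/(rm),0,0,0)$.
- **Noisy.** By (3) with $\zeta=B/c'$, this piece is at most $B^2/m+B^2/c'$, which is less than $J_1$.

The stated $h$ applies when the piece attains $\max\Gamma_+$. We also have
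$$J_1-J_0=\frac{B\big((r+1)B-2A\big)}{rm}.\tag{7}$$

Now let the rates be equal, and take $\alpha'=\alpha$ and $\beta'=\beta$. Then $\Gamma_-$ mirrors $\Gamma_+$. Direct algebra gives
$$\kappa<\kappa_*\iff\tau r(r+1)<2\iff q<1 .$$

**(a)** Take $t_1=(c-m)/(c+m+rm)$, $\alpha=1-t_1$ and $\beta=1+t_1$. Then $A-B=rmt_1$ and $0<t_1<\beta$. Moreover,
$$(r+1)B-2A=\frac{cm\,\big(\tau r(r+1)-2\big)}{c+m+rm}>0 .$$
Hence $A/(rm)<\beta(r+1)/(2r)<\beta$, and $J_0<J_1$ by (7). Only the two "both" pieces attain the maximum. Their activation vectors are $(1,1,0,0)$ and $(0,0,1,1)$, so we have a certificate with weights $1,1$.

By Theorem 4(ii), each label activates a single neuron type. By Theorem 4(i), that type's activation is constant on the label. So FINE is blind.

**(b)** Take $\alpha=\tau r$ and $\beta=1+e$. Then $A=rm$ and $(r+1)B=2A$. The "both" and "clean" pieces have maximizers $e$ and $1$, which lie in $(0,\beta)$. Their values agree by (7), and their activation vectors are
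$$(q,1,0,0)\qquad\text{and}\qquad(1+\tau r,0,0,0).$$
With the positive weights $1$ and $(1-q)/(1+\tau r)$, these sum to $(1,1,0,0)$. Together with their mirror images they form a certificate.

Up to the factor $J^{-1/2}$, Theorem 4(iii) gives $\|w\|^2=1$, $\langle v,w\rangle=q$ and
$$\|v\|^2=q^2+(1-q)(1+\tau r)=1-e(1-q).$$
In Lemma 1, $\Delta=c(1-q)(1-e-\tau)$. This is positive because $1-e>\tau r>\tau$. The features converge uniformly and the limiting top eigenvalue is simple, so the scores converge uniformly. Hence FINE is exact. As $\kappa\to0$, we have $e\to0$ and $q\to\tau$. $\square$

### A.4 Proof of Theorem 2

Put $\varepsilon=\sqrt\kappa$. We construct certificates in which $\Gamma_+^{\rm both}$, $\Gamma_-^{\rm clean}$ and $\Gamma_-^{\rm noisy}$ attain $J=J_1$, with weights $\rho_1,\rho_2,\rho_3$. In each case the multipliers have positive limits as $\varepsilon\to0$, and these limits satisfy
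$$A>B,\qquad B'=A,\qquad A'=B,\qquad J\ge A^2/c+A^2/m'.\tag{8}$$

**Two checks common to all cases.** By (8), $0<t_1<\beta'$ for small $\varepsilon$. Next, apply (3) with $\zeta=(B'-A')/c\in(0,\alpha)$. This bounds $\Gamma_-^{\rm both}$ by $A'^2/c'+B'^2/m'+(B'-A')^2/c$. The limit of this bound is
$$B^2/c'+A^2/m'+(A-B)^2/c<A^2/c+A^2/m'\le J .$$
So neither $\Gamma_-^{\rm both}$ nor $\Gamma_+^{\rm noisy}$ attains $J$.

**The cheap neuron.** Let $A'=B+\varepsilon T$, where $T>0$ solves
$$(B+\varepsilon T)^2/c'+B^2/m+T^2=J_1.\tag{9}$$
At $\varepsilon=0$ we have $J_1>B^2/c'+B^2/m$. So $T$ is a smooth positive function of $(A,B,\varepsilon)$ near that point. The piece $\Gamma_-^{\rm clean}$ is maximized at $\langle b,\mu_-\rangle=t_2:=T/\varepsilon>\beta$, with value $J_1$. Its activation vector is
$$h_2=(0,\ t_2-\beta,\ 0,\ t_2+\alpha').$$
The second and fourth equations of (C3) become
$$\rho_2=\frac1{t_2+\alpha'},\qquad \rho_1(\beta-t_1)=1+\frac{T-\varepsilon\beta}{T+\varepsilon\alpha'}.\tag{10}$$

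**Case I: $q_0<\frac12$.** Take
$$\alpha=\tau r,\qquad \beta=1+e,\qquad \beta'=\sqrt{\frac{(m'+\kappa)(c+\kappa)}{m'c}}>1 .$$
These choices satisfy (8) in the limit. As in A.3(b), $\Gamma_+^{\rm both}$ and $\Gamma_+^{\rm clean}$ have the common maximum $J=(m'+\kappa)(1+\kappa)/c$. Their activation vectors are $(q,1,0,0)$ and $(1+\alpha,0,0,0)$.

The piece $\Gamma_-^{\rm noisy}$ is maximized at $\langle b,\mu_+\rangle=t_3:=B'/(c+\kappa)$. Here $t_3<\alpha$, because
$$t_3^2/\alpha^2=\frac{m'c}{(m'+\kappa)(c+\kappa)}<1 .$$
Its value is $B'^2/m'+B'^2/(c+\kappa)=J$, and $h_3=(0,0,\beta'+t_3,0)$.

Take $\rho_3=1/(\beta'+t_3)$, and give $\Gamma_+^{\rm clean}$ the weight $(1-q\rho_1)/(1+\alpha)$. This weight is positive for small $\varepsilon$, since $\rho_1\to2$ by (10) and $q\to q_0<\frac12$.

**Equations for the other two cases.** Now let $B'=A+\kappa t_3$ with $t_3>\alpha$. Then $\Gamma_-^{\rm noisy}$ is maximized at $\langle b,\mu_+\rangle=t_3$, and $h_3=(t_3-\alpha,0,t_3+\beta',0)$. With $\rho_3=1/(t_3+\beta')$, it remains to satisfy (10) together with
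$$A^2/c+B'^2/m'+\kappa t_3^2=J_1,\tag{11}$$
$$\rho_1(\alpha+t_1)=1+\frac{t_3-\alpha}{t_3+\beta'}.\tag{12}$$
By (3) with $\zeta=A/m'$, the piece $\Gamma_+^{\rm clean}$ is at most $A^2/c+A^2/m'$. This is less than $J_1$ by (11).

**Case II: $\frac12<q_0<1$.** Fix $A=m'$ and solve for $(B,\rho_1,t_3)$. At $\varepsilon=0$, equation (11) has the solution $B=2mm'/(m+m')$. There $\beta-t_1=1$, $\alpha+t_1=q_0$, $\beta'=1$ and $\partial J_1/\partial B=2$. Equation (10) gives $\rho_1=2$. Equation (12) becomes
$$2q_0-1=\frac{t_3-\alpha}{t_3+1},$$
which has a simple root $t_3>\alpha$. The Jacobian is triangular with nonzero diagonal, so the implicit function theorem gives a solution for small $\varepsilon$. Its limit satisfies (8).

**Case III: $q_0>1$.** Fix $\rho_1=2$, write $t_3=U/\varepsilon$, and solve for $(\alpha,\beta,U)$. At $\varepsilon=0$, equations (10) and (12) become the nonsingular linear system $\alpha+t_1=\beta-t_1=1$. Its solution has $A=A_0$, $B=B_0$, $t_1=(c-m)/(1+m)>0$ and $J_1=A_0+B_0$. Equations (11) and (9) then give
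$$U_0^2=A_0+B_0-\frac{A_0^2}{cm'},\qquad T_0^2=A_0+B_0-\frac{B_0^2}{c'm}.$$
By (7), the expression for $U_0^2$ has the sign of $m'^2+3mm'-2m$, which is positive exactly when $q_0>1$. The Jacobian is block triangular and nonsingular, so a solution exists for small $\varepsilon$. Its limit satisfies (8).

We also need $T_0>U_0$, which is equivalent to
$$\frac{(1+c)^2}c<\frac{c'(m'+2m)^2}{mm'} .$$
The left side is below $\frac92$ because $\frac12<c<1$. Put $\chi=m/m'\in(0,1)$, so that $c'>1-\chi/2$. The right side then exceeds
$$\frac{(1-\chi/2)(1+2\chi)^2}{\chi}=\frac92+\frac{(1-\chi)(1+2\chi^2)}{\chi}>\frac92 .$$

**The FINE scores.** In all three cases, the last nonzero coordinates of the activation vectors are in distinct positions. So the vectors are independent, and we have a certificate. Let $T_0=\lim T>0$ in every case, and put $U_0=0$ in Cases I and II. Up to the factor $J^{-1/2}$, Theorem 4(iii) gives the following as $\varepsilon\to0$.

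| class | $\varepsilon\lVert v\rVert^2$ | $\varepsilon\lVert w\rVert^2$ | $\langle v,w\rangle$ |
|---|---|---|---|
| $+$ | $U_0+o(1)$ | $T_0+o(1)$ | $O(1)$ |
| $-$ | $T_0+o(1)$ | $U_0+o(1)$ | $0$ |

Apply Lemma 1. In class $-$, we have $\varepsilon\Delta\to c'T_0-m'U_0>0$, so FINE is exact.

In class $+$, we have $\varepsilon\Delta\to cU_0-mT_0$. In Cases I and II this limit is negative. There $\|v\|$ has a finite positive limit, so $\|w\|/\|v\|\asymp\kappa^{-1/4}$, which proves (a). In Case III, $\Omega=m^2T_0^2-c^2U_0^2$, which proves (b). $\square$

**Proof of Corollary 1.** In each class, $v$ and $w$ are nonzero, and some neuron is active on exactly one of them. So $0\le\cos\theta<1$. After normalization, $\Delta$ equals $(c-m)(1-\cos\theta)$ in class $+$ and $(c'-m')(1-\cos\theta)$ in class $-$. Both are positive. $\square$

### A.5 Proof of Theorem 3

Assume without loss of generality that $\eta_-\le\eta_+$. Let $S$ be the $2\times2$ Gram matrix of the means, and put $L=S(I+S)^{-1}$. The entries of $L$ are nonnegative, and both rows sum to $1-\delta$ for some $\delta\in(0,1)$. For each sign $s$, define
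$$\pi^s=(\pi_{(y,s)})_y,\qquad t^s=L\pi^s,\qquad b^s=\sum_y(\pi^s_y-t^s_y)\mu_y .$$
Then $\langle b^s,\mu_y\rangle=t^s_y>0$ and $t^+_y+t^-_y=1-\delta$. Set
$$N_s^2=\sum_y\pi_y^s(1-t_y^s)=\sum_y\Big[\pi^s_y(1-t^s_y)^2+(1-\pi^s_y)(t^s_y)^2\Big]+\|b^s\|^2 .$$
The first expression gives $N_-^2-N_+^2=2\delta(\eta_+-\eta_-)$. The second gives $N_+^2\ge\eta_+(1-\eta_+)$.

Take $\lambda_{(y,s)}=(1-t_y^s)/N_s$. We claim that every hostile group has $0<t_g<\lambda_g$ at $b=b^s/N_s$, that is,
$$t^s_y/N_s<(t^s_y+\delta)/N_{-s}.$$
For $s=-$ this follows from $N_-\ge N_+$. For $s=+$ we have $t_y^+\le1-\eta_+$, so
$$\frac{N_-^2}{N_+^2}\le1+\frac{2\delta}{1-\eta_+}<\Big(1+\frac\delta{t_y^+}\Big)^2 .$$
It follows that $b^s/N_s$ is the stationary point of $\Gamma_s^{\rm both}$. Its value is $1$, and its activation vector is $h_g=\mathbf 1\{\ell_g=s\}/N_s$.

It remains to exclude the other pieces. By (4), any maximizer of $\Gamma_s$ has the form $b=\sum_yF_y\mu_y$, where $F_y=\sum_{g:y_g=y}\pi_g\gamma_g$. Write $t_y=\langle b,\mu_y\rangle$. The formula for $\gamma$ shows that $F_y\ge0$ whenever $t_y\le0$.

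Suppose that $t_y<0$ for some $y$. Since $\langle\mu_+,\mu_-\rangle\ge0$, this forces $F_{-y}<0$, and hence $t_{-y}>0$. But then $\|b\|^2=F_yt_y+F_{-y}t_{-y}<0$, a contradiction.

So both friendly groups are active at every maximizer, which must therefore be $b^s/N_s$. We have a certificate with two neurons and weights $N_+,N_-$. Blindness follows as in A.3(a). $\square$
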